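\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating fixed points of quasi nonexpansive mappings
in separable Banach spaces: asymptotic centers in place of demiclosedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
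\noindent
In Hilbert space, an algorithm of Bauschke, Chen and Wang converges strongly
to a fixed point of a fixed-point closed quasi nonexpansive mapping if there
is one, and otherwise stops or escapes to infinity. We determine the separable
Banach spaces $X$ in which some deterministic algorithm, based on evaluations
of a mapping $T\colon X\to X$, behaves in this way. For continuous quasi
nonexpansive mappings, it is necessary and sufficient that every bounded
sequence have a subsequence with a nonempty compact asymptotic center. For
fixed-point closed ones, the minimization problem defining that center must be
well posed. Assuming demiclosedness changes neither answer. Both conditions
fail in $L^1[0,1]$, and yet our algorithm converges strongly there whenever a
fixed point exists. In $c_0$ and $C[0,1]$, no deterministic algorithm
converges even weakly to a fixed point for all nonexpansive mappings that
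have one.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X\neq\{0\}$ is a separable real Banach space with closed unit ball $B$,}
\end{equation}
and we fix a dense sequence $(a_n)_{n\in\NN}$ in $X$, where
$\NN=\{0,1,\ldots\}$. A mapping $T\colon X\to X$ is \emph{quasi nonexpansive}
if $\|Tx-p\|\leq\|x-p\|$ for all $x\in X$ and $p\in\Fix T$; this is no
restriction when $\Fix T=\varnothing$. It is \emph{fixed-point closed} if
$x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in\Fix T$. If weak convergence of
$(x_n)$ suffices here, i.e., if $\Id-T$ is demiclosed at $0$, we call $T$
\emph{demiclosed} for short. Continuous mappings and demiclosed mappings are
fixed-point closed.

Bauschke, Chen and Wang \cite{BCW} proved a trichotomy for fixed-point closed
quasi nonexpansive mappings in Hilbert space. Their algorithm converges
strongly to a fixed point if one exists, and otherwise it either stops or
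escapes to infinity. We ask in which spaces this can be achieved by \emph{any}
deterministic algorithm.

The answer involves the \emph{types} on $X$, i.e., the functions
\begin{equation}
\tau\colon X\to\RR\colon x\mapsto\lim_m\|x-z_m\|,
\end{equation}
where $(z_m)$ is a bounded sequence for which all these limits exist. By
separability, every bounded sequence has a subsequence that defines a type.
A type is convex and $1$-Lipschitz, and
\begin{equation}\label{e:tri}
(\forall x,y\in X)\quad \|x-y\|\leq\tau(x)+\tau(y),
\end{equation}
so its sublevel sets are bounded. Its set of minimizers is the
\emph{asymptotic center} of $(z_m)$. Consider the following properties of $X$:
\begin{align}
&\text{every type has a nonempty compact set of minimizers;}\tag{AC}\\
&\text{every minimizing sequence of every type is a Cauchy sequence.}\tag{WP}
\end{align}
Thus (AC) says that every bounded sequence has a subsequence with a nonempty
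compact asymptotic center. Under (WP) each type has exactly one minimizer, so
(WP) implies (AC). Both hold in finite dimensions, where types have the form
$\|\cdot-z\|$.

We shall prove that (AC) is the exact condition for continuous quasi
nonexpansive mappings (Theorem~\ref{t:AC}) and that (WP) is the exact
condition for fixed-point closed ones (Theorem~\ref{t:WP}). A single
algorithm works in all of these spaces. As in \cite{BCW}, it intersects sets
of the form
\begin{equation}
H(x,y):=\{z\in X\mid \|y-z\|\leq\|x-z\|\},
\end{equation}
which in general are no longer convex. We write $d(x,C)$ for the distance
from $x$ to $C$, with $d(x,\varnothing)=+\infty$.

\begin{algorithm}\label{a:1}
Let $T\colon X\to X$. Put $C_0:=X$ and $C_{n+1}:=C_n\cap H(a_n,Ta_n)$.
At step $n$, stop if $C_n=\varnothing$. Otherwise let $R_n$ be the least
positive integer with $d(a_0,C_n)\leq R_n$, and put $w_{n,0}:=a_0$.
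For $0\leq k<n$, let $w_{n,k+1}$ be the first term $a$ of $(a_i)_{i\in\NN}$
such that
\begin{equation}\label{e:choice}
\|a-w_{n,k}\|\leq 3\cdot2^{-k}R_n
\quad\text{and}\quad
d(a,C_n)\leq 2^{-k-1}R_n.
\end{equation}
The $n$th iterate is $x_n:=w_{n,n}$.
\end{algorithm}

Such a term exists. Indeed, $d(w_{n,k},C_n)\leq2^{-k}R_n$, so some $z\in C_n$
is within $2\cdot2^{-k}R_n$ of $w_{n,k}$, and every $a$ within $2^{-k-1}R_n$
of $z$ satisfies \eqref{e:choice}. The analysis rests on the following
hypothesis on $T$: for every type $\tau$,
\begin{equation}\label{e:E}
\big[(\forall i\in\NN)\;\;\tau(Ta_i)\leq\tau(a_i)\big]
\;\;\Rightarrow\;\;
\big[(\forall x\in X)(\exists\, p\in\Fix T)\;\;\tau(p)\leq\tau(x)\big].
\end{equation}

\begin{lemma}\label{l:near}
Assume \eqref{e:E}, and let $x\in X$ be such that
$\rho:=\sup_n d(x,C_n)<+\infty$. Then $\|x-p\|\leq2\rho$ for some
$p\in\Fix T$.
\end{lemma}
\begin{proof}
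Choose $z_m\in C_m$ with $\limsup_m\|x-z_m\|\leq\rho$, and let $\tau$ be the
type defined by a subsequence. Since $z_m\in H(a_i,Ta_i)$ for $m>i$, we have
$\tau(Ta_i)\leq\tau(a_i)$ for every $i$. Hence $\tau(p)\leq\tau(x)\leq\rho$
for some $p\in\Fix T$, and \eqref{e:tri} gives the estimate.
\end{proof}

\begin{theorem}[trichotomy]\label{t:tri}
Let $T\colon X\to X$ be quasi nonexpansive and satisfy \eqref{e:E}. Then
Algorithm~\ref{a:1} has precisely one of these outcomes:
\begin{enumerate}
\item $\Fix T\neq\varnothing$ and $(x_n)$ converges strongly to a point of
$\Fix T$.
\item $\Fix T=\varnothing$ and $\|x_n\|\to+\infty$.
\item $\Fix T=\varnothing$ and the algorithm stops.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Fix T=\varnothing$ and the algorithm does not stop, then
$R_n\to+\infty$ by Lemma~\ref{l:near}, and so
\[
\|x_n-a_0\|\geq d(a_0,C_n)-d(x_n,C_n)\geq R_n-1-2^{-n}R_n\to+\infty.
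\]

Now let $\Fix T\neq\varnothing$. Every $C_n$ contains $\Fix T$. Hence the
algorithm does not stop, and the nondecreasing sequence $(R_n)$ is eventually
equal to some $R$. We claim that, for each $k$, the points $w_{n,k}$ are equal
to one point $w_k$ for all large $n$. This is clear for $k=0$. If it holds for
$k$, then $\sup_n d(w_k,C_n)\leq2^{-k}R$, and Lemma~\ref{l:near} provides
$p_k\in\Fix T$ with $\|w_k-p_k\|\leq2\cdot2^{-k}R$. Take $j$ with
$\|a_j-p_k\|\leq2^{-k-1}R$. For large $n$, the set of indices $i$ for which
$a_i$ satisfies \eqref{e:choice} decreases with $n$ and contains $j$. Its
least element is therefore eventually constant, and the claim follows.

By \eqref{e:choice}, for each $k$ we have $\|x_n-w_k\|\leq6\cdot2^{-k}R$ for
all large $n$. Thus $(x_n)$ is a Cauchy sequence, and its limit $\bar x$ is
also the limit of $(p_k)$. Finally,
$\|T\bar x-p_k\|\leq\|\bar x-p_k\|\to0$, so $T\bar x=\bar x$.
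\end{proof}

\begin{remark}
We place these results in context.
\begin{enumerate}
\item The sets $C_n$ come from the shrinking projection method of Takahashi,
Takeuchi and Kubota \cite{TTK}. Fixed-point closedness and the form of
Theorem~\ref{t:tri} come from \cite{BCW}. The sequel \cite{BCW2} treats
Bregman distances in finite dimensions; it changes the class of mappings so
that the cuts remain halfspaces.
\item Classical strong convergence theorems in Banach spaces, such as
\cite{Reich,ST,MT}, concern nonexpansive mappings and assume smoothness of the
norm. For quasi nonexpansive mappings, see \cite{PW}, where additional
conditions are placed on the mapping or its orbits. Neumann \cite{Neumann}
classifies computational fixed point problems, mainly in uniformly convex and
Hilbert spaces. We know of no earlier published condition on the space that
is necessary and sufficient for a trichotomy.
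\item Asymptotic centers are due to Edelstein \cite{Edelstein}, and types to
Krivine and Maurey \cite{KM}. Kirk and Massa \cite{KirkMassa} used nonempty
compact asymptotic centers as a sufficient condition for the existence of
fixed points. Selecting the first candidate that has not been refuted is
Gold's identification by enumeration \cite{Gold}. Our negative results use
resisting oracles in the sense of \cite{NY}.
\item Unlike the method of \cite{BCW}, Algorithm~\ref{a:1} need not find the
fixed point nearest to $a_0$. It evaluates $T$ once per step, but it requires
distances to nonconvex sets, and we make no claim about its efficiency.
\end{enumerate}
\end{remark}

\section{Hiding a fixed point}

A \emph{method} on $X$ chooses, for each $n\in\NN$, an iterate $x_n\in X$ and
a query $q_n\in X$ as functions of the earlier answers $Tq_0,\ldots,Tq_{n-1}$.
Methods are thus deterministic, but the functions are otherwise arbitrary: no
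continuity, computability or memory bound is required. Schemes with several
evaluations per step are included by repeating iterates. A scheme that stops
to report $\Fix T=\varnothing$ is continued with $\|x_n\|\to+\infty$; in this
way Algorithm~\ref{a:1} is a method.

To defeat all methods we need mappings that move every point by a definite
amount. Part (i) of the next lemma is a variant of results of Klee
\cite{Klee} and of Lin and Sternfeld \cite{LS}.

\begin{lemma}\label{l:move}
\begin{enumerate}
\item If $K\subseteq X$ is bounded, closed, convex and not compact, then there
is a continuous $S\colon X\to K$ with $\inf_x\|x-Sx\|>0$.
\item If a type $\tau$ has no minimizer, then there is a continuous
$S\colon X\to X$ with bounded range such that $\inf_x\|x-Sx\|>0$ and
$\tau(Sx)<\tau(x)$ for every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\geq1$, put $K_i:=K$ in (i) and $K_i:=\{\tau\leq\inf\tau+1/i\}$ in (ii).
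There is $\varepsilon>0$ such that, for every $i$ and every finite-dimensional
subspace $E$, some $b\in K_i$ has $d(b,E)\geq\varepsilon$. Otherwise, for each
$\varepsilon>0$, some $K_i$ would be covered by finitely many balls of radius
$2\varepsilon$. Every sequence with $i$th term in $K_i$ would then have a
convergent subsequence, and $\bigcap_iK_i$ would be nonempty and compact.

Choose $b_i\in K_i$ inductively with $d(b_i,E_{i-1})\geq\varepsilon$, where
$E_i:=\spn\{a_0,\ldots,a_i,b_1,\ldots,b_i\}$. Put
$\Gamma(i+t):=(1-t)b_i+tb_{i+1}\in K_i$ for $t\in[0,1]$. If $D$ is the
diameter of $K_1$, then
\[
d(\Gamma(i+t),E_{i-1})\geq\max\{t\varepsilon,\varepsilon-tD\}
\geq\frac{\varepsilon^2}{\varepsilon+D}=:3\eta.
\]
Since $d(x,E_i)\to0$, each $x\in X$ has an open neighborhood $W_x$ and an
integer $N_x\geq 1$ such that $\|x'-\Gamma(s)\|\geq\eta$ for all $x'\in W_x$
and $s\geq N_x$. In (ii) we can also arrange that $\tau>\inf\tau+1/N_x$ on
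$W_x$, so that $\tau(\Gamma(s))<\tau(x')$ for these $x'$ and $s$. Take a
locally finite partition of unity $(\psi_x)$ subordinate to $(W_x)$, and put
$h:=\sum_xN_x\psi_x$. Every $x'$ belongs to some $W_x$ with $h(x')\geq N_x$.
Hence $S:=\Gamma\circ h$ has the required properties.
\end{proof}

A \emph{decoy} with constant $\eta\in(0,1]$ is a rule that answers successive
queries $q_0,q_1,\ldots$ with points $y_n\in B$, depending only on
$q_0,\ldots,q_n$, so that for every sequence of queries:
\begin{itemize}
\item[(D1)] for each $n$ there is $z\in B$ with $\|y_i-z\|<\|q_i-z\|$ for all
$i\leq n$;
\item[(D2)] there is $S\colon X\to B$ with $Sq_n=y_n$ for all $n$ and
$\|x-Sx\|\geq\eta$ for all $x$.
\end{itemize}
Thus finitely many answers always leave room for a fixed point, although the
whole sequence of answers comes from a mapping that has none. The decoy is
\emph{continuous} if $S$ can always be chosen continuous.

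\begin{lemma}\label{l:decoy}
\begin{enumerate}
\item If \textup{(AC)} fails, then $X$ has a continuous decoy.
\item If \textup{(WP)} fails, then $X$ has a decoy.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $X$ is infinite-dimensional. A repeated query gets its earlier
answer, so we only consider distinct queries. By rescaling, we may replace $B$
by any bounded set that does not depend on the queries. Below, $\tau$ is a
type defined by $(z_m)$, with infimum $r$ and set of minimizers $A$.

(i): Choose $\tau$ so that $A$ is empty or not compact.

\emph{Case 1: $A$ is empty.}
Answer $y_n:=Sq_n$, with $S$ from Lemma~\ref{l:move}(ii). Then (D1) holds with
$z=z_m$ for large $m$.

\emph{Case 2: $A$ has an interior point.}
Then $r>0$ by \eqref{e:tri}. We first show that, for $q\in X$ and an infinite
set $I\subseteq\NN$, the points $y\in\inte A$ such that
\begin{equation}\label{e:baire}
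\|y-z_m\|<\|q-z_m\|\quad\text{for infinitely many $m\in I$}
\end{equation}
are dense in $\inte A$. Let $G_N$ be the open set of those $y\in\inte A$ that
satisfy this inequality for some $m\in I$ with $m\geq N$. Given $y\in\inte A$
and a small $\theta>0$, the points $y+\theta(z_m-y)$ are uniformly close to
$y$, and their distances to $z_m$ tend to $(1-\theta)r<\tau(q)$. So each $G_N$
is dense in $\inte A$, and Baire's theorem applies.

Take a ball $b+2\delta B\subseteq\inte A$. By Lemma~\ref{l:move}(i), there are
$\eta\in(0,\delta]$ and a continuous $S_{-1}\colon X\to b+\delta B$ with
$\|x-S_{-1}x\|\geq\eta$ for all $x$. Put $I_{-1}:=\NN$. Given $q_n$, use
\eqref{e:baire} to choose $y_n$ with $\|y_n-S_{n-1}q_n\|\leq2^{-n-2}\eta$ for
which
\[
I_n:=\{m\in I_{n-1}\mid\|y_n-z_m\|<\|q_n-z_m\|\}
\]
is infinite. Put $S_n:=S_{n-1}+\psi_n(\cdot)(y_n-S_{n-1}q_n)$, where
$\psi_n\colon X\to[0,1]$ is continuous, equals $1$ at $q_n$, and vanishes at
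the earlier queries. All $S_n$ are within $\eta/2$ of $S_{-1}$, so they map
into $\inte A$ and the construction can continue. Their uniform limit gives
(D2) with constant $\eta/2$, and (D1) holds with $z=z_m$ for $m\in I_n$.

\emph{Case 3: $A$ is nowhere dense and not compact.}
Take $\eta>0$ and a continuous $S\colon X\to A$ with $\|x-Sx\|\geq\eta$ for
all $x$. We shall translate $\tau$ repeatedly so that no query minimizes it.
Write $g_v:=\tau(\cdot-v)-r\geq0$. We maintain $v\in X$, a continuous
$e\colon X\to X$, and numbers $\lambda\in[0,1)$ and $\delta>0$ such that
\begin{subequations}\label{e:inv}
\begin{gather}
e=v\ \text{ on }\{g_v\leq\delta\},\qquad
\|e(\cdot)-v\|\leq\lambda g_v\ \text{ on }X,\\
g_v(q_i)>2\delta\ \text{ and }\ y_i=Sq_i+e(q_i)\ \text{ for all answered
queries $q_i$.}
\end{gather}
\end{subequations}
Initially $v=0$, $e=0$, $\lambda=0$ and $\delta=1$. Given $q_n$, put
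$\theta:=(1-\lambda)/4$ and choose $w$ with
$\|w\|\leq\min\{\theta\delta,2^{-n-2}\eta\}$ and $q_n-v-w\notin A$. Let
$\psi\colon X\to[0,1]$ be continuous, with $\psi=1$ on $\{g_v\leq\delta\}$ and
$\psi=0$ on $\{g_v\geq2\delta\}$. Put
\[
v':=v+w,\quad e':=e+\psi(\cdot)w,\quad
\lambda':=\frac{\lambda+\theta}{1-\theta}<1,\quad y_n:=Sq_n+e'(q_n).
\]
We have $|g_{v'}-g_v|\leq\theta\delta$. Where $g_v\leq\delta$, we have
$e'=v'$. Elsewhere,
$\|e'(\cdot)-v'\|\leq(\lambda+\theta)g_v\leq\lambda'g_{v'}$. Moreover,
$e'=e$ at the earlier queries, and $g_{v'}(q_i)>0$ for $i\leq n$. So
\eqref{e:inv} holds for $v',e',\lambda'$ and every sufficiently small
$\delta'\in(0,\delta/2]$. For $i\leq n$,
\[
\tau(y_i-v')\leq\tau(Sq_i)+\|e'(q_i)-v'\|\leq r+\lambda'g_{v'}(q_i)
<\tau(q_i-v').
\]
This gives (D1) with $z=z_m+v'$ for large $m$. The successive mappings $e$
converge uniformly to a continuous $e_\infty$ bounded by $\eta/2$, and
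$S+e_\infty$ gives (D2) with constant $\eta/2$.

(ii): By (i), we may assume (AC). Choose $\tau$ with a minimizing sequence
that is not Cauchy. There is $\eta>0$ such that all the sets
$\{\tau<r+\varepsilon\}$, $\varepsilon>0$, have diameter greater than $2\eta$.
The set $A$ is compact, hence nowhere dense. We keep the open set
\[
V_n:=\{v\in\inte B\mid(\forall i<n)\;\;\tau(y_i-v)<\tau(q_i-v)\}
\]
nonempty, which gives (D1). Given $q_n$, choose $v\in V_n$ with
$q_n-v\notin A$. Then choose $y_n$ with $\|y_n-q_n\|\geq\eta$ and
$\tau(y_n-v)<\min\{\tau(q_n-v),r+1\}$, so that $v\in V_{n+1}$. To obtain (D2),
send each point that is never queried to a point of $\{\tau<r+1\}$ at distance
at least $\eta$ from it.
\end{proof}

By using a decoy at smaller and smaller scales, we can postpone indefinitely
the decision whether a fixed point exists.

\begin{lemma}\label{l:reset}
Let $X$ have a decoy with constant $\eta$, and put $\kappa:=16/\eta$. There is
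a rule for answering successive queries, which may be sent a \emph{reset}
signal after any answer, with the following property. For every infinite
sequence of queries and every pattern of resets, all answers are the values of
one mapping $U\colon X\to B$, and:
\begin{itemize}
\item[\textup{(a)}] If there are finitely many resets, then
$\inf_x\|x-Ux\|>0$, and $U$ is continuous if the decoy is.
\item[\textup{(b)}] If there are infinitely many resets, then $U$ is
continuous and, for some $p\in B$,
\begin{equation}\label{e:reg}
(\forall x\in X)\quad\|Ux-p\|\leq\|x-p\|\leq\kappa\|x-Ux\|.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Call $(V,p)$ \emph{admissible} if $V\colon X\to X$ is continuous, $V\equiv p$
near $p$, and there are $\lambda<1$ and $\kappa'<\kappa$ such that
\begin{equation}\label{e:adm}
(\forall x\in X)\quad
\|Vx-p\|\leq\lambda\|x-p\|\quad\text{and}\quad\|x-p\|\leq\kappa'\|x-Vx\|.
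\end{equation}
The resets divide the queries into phases $k=0,1,\ldots$. At the start of each
phase we hold an admissible pair $(V,p)$ such that $V$ gives all previous
answers and $p$ is not in the finite set $F$ of previous queries. Initially
$V=0$ and $p=0$.

To describe phase $k$, translate so that $p=0$. Choose $\delta>0$ such that
$V=0$ on $\delta B$ and $F\cap\delta B=\varnothing$. Choose
$0<\rho\leq\min\{\delta/5,2^{-k-1}\}$ so small that $\theta:=\rho/\delta$
satisfies $\lambda+\theta<1-\theta$ and $(1+\theta)\kappa'<\kappa$. Let
$\chi\colon X\to[0,1]$ be continuous, with $\chi(x)=1$ for $\|x\|\leq4\rho$
and $\chi(x)=0$ for $\|x\|\geq5\rho$. Start a new copy of the decoy, rescaled
from $B$ to $\rho B$. Answer a query $q$ with $Vq+\chi(q)y$, where $y$ is the
answer of this decoy.

If the phase never ends, put $U:=V+\chi S$, where $S\colon X\to\rho B$ comes
from (D2). This mapping gives all answers. On the three regions
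$\|x\|\leq4\rho$, $4\rho\leq\|x\|\leq\delta$ and $\|x\|\geq\delta$, the
displacement $\|x-Ux\|$ is at least $\eta\rho$, $3\rho$ and
$(1-\lambda)\delta$, respectively. This is (a).

Suppose that the phase ends. Let $q_i$ be its finitely many distinct queries,
let $y_i$ be the answers of the decoy, and take $z\in\rho B$ from (D1). Then
$z\notin F$ and $z\neq q_i$. There are $\mu<1$ and disjoint open neighborhoods
$W_i$ of $q_i$, with $z\notin\overline{W_i}$, such that
\[
(\forall x\in W_i)\quad
\|y_i-z\|\leq\mu\|x-z\|\quad\text{and}\quad\|x-y_i\|\geq2\eta\rho/3.
\]
Take continuous $\psi_i\colon X\to[0,1]$ with $\psi_i(q_i)=1$ and $\psi_i=0$
off $W_i$, and put
\[
S':=z+\sum_i\psi_i(\cdot)(y_i-z)\quad\text{and}\quad V':=V+\chi S'.
\]
Then $S'$ maps into $\rho B$. The mapping $V'$ is continuous, gives all
answers so far, and equals $z$ near $z$. We check \eqref{e:adm} for $(V',z)$
on the same three regions.

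If $\|x\|\geq\delta$, then $V'x=Vx$ and
$(1-\theta)\|x\|\leq\|x-z\|\leq(1+\theta)\|x\|$. Hence
\[
\|V'x-z\|\leq\frac{\lambda+\theta}{1-\theta}\|x-z\|
\quad\text{and}\quad
\|x-z\|\leq(1+\theta)\kappa'\|x-V'x\|.
\]
If $4\rho\leq\|x\|\leq\delta$, then $\|V'x-z\|\leq2\rho\leq\frac23\|x-z\|$,
and so $\|x-z\|\leq3\|x-V'x\|$. If $\|x\|\leq4\rho$, then $u:=V'x=S'x$. Outside
the sets $W_i$ we have $u=z$, and both inequalities are clear. For $x\in W_i$,
the point $u$ lies on the segment $[z,y_i]$. Thus $\|u-z\|\leq\mu\|x-z\|$ and
\[
\|u-y_i\|=\|y_i-z\|-\|u-z\|\leq\|x-z\|-\|u-z\|\leq\|x-u\|.
\]
It follows that $\|x-u\|\geq\frac12\|x-y_i\|\geq\eta\rho/3$, whence
$\|x-z\|\leq5\rho\leq(15/\eta)\|x-u\|$. So $(V',z)$ is admissible, and we
start the next phase with it.

Phase $k$ changes the mapping and the point by at most $2^{-k-1}$. In the
original coordinates, all mappings therefore take values in $B$. If there are
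infinitely many phases, the mappings converge uniformly to some $U$ and the
points converge to some $p$. Then $U$ gives all answers, and \eqref{e:adm}
yields \eqref{e:reg} in the limit.
\end{proof}

In both (a) and (b), the mapping $U$ is quasi nonexpansive and demiclosed.
In (b), we have $\Fix U=\{p\}$. Write $X\oplus_\infty\RR$ for $X\times\RR$
with the norm $\max\{\|x\|,|t|\}$.

\begin{lemma}\label{l:defeat}
Let $X$ be infinite-dimensional and have a decoy.
\begin{enumerate}
\item For every method on $X$ there is a demiclosed quasi nonexpansive $T$
such that either $\Fix T=\varnothing$ and the iterates are bounded, or
$\Fix T\neq\varnothing$ and they are unbounded.
\item For every method on $X\oplus_\infty\RR$ there is a demiclosed quasi
nonexpansive $T$ on that space such that $\Fix T\neq\varnothing$ and the
iterates do not converge weakly to a fixed point.
\end{enumerate}
If the decoy is continuous, then $T$ can be taken continuous.
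\end{lemma}
\begin{proof}
(i): Answer by the rule of Lemma~\ref{l:reset}. Send a reset after answering
$q_n$ exactly when $\|x_n\|$ exceeds the number of resets sent so far. There
are infinitely many resets if and only if $(x_n)$ is unbounded. Take $T:=U$.

(ii): Take a mapping from Lemma~\ref{l:move}(i) with $K=B$, and multiply it by
a continuous cutoff that is $1$ on $2B$ and $0$ off $3B$. This gives a
continuous $N\colon X\to B$ that vanishes off $3B$ and has
$\eta':=\inf_u\|u-Nu\|>0$.

Let each of $U_0,U_1\colon X\to B$ be as in (a) or (b) of
Lemma~\ref{l:reset}. Denote the median of three numbers by $\med$. For
$(x,t)\in X\times\RR$, put
\[
\hat t:=\med(0,t,7),\quad\sigma:=\med(0,t-3,1),\quad
s:=\frac{\min\{\hat t,7-\hat t\}}{4\kappa}\leq1,\quad
y:=(1-\sigma)U_0x+\sigma U_1x,
\]
and define
\begin{equation}\label{e:glue}
T(x,t):=(y',\hat t),\quad\text{where}\quad
y':=\begin{cases}y-sN\big((y-x)/s\big),&\text{if $s>0$;}\\
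y,&\text{if $s=0$.}\end{cases}
\end{equation}
Then $\|y'-y\|\leq s$ and $\|y'-x\|\geq\eta's$. In particular, $T$ is
continuous if $U_0$ and $U_1$ are.

Suppose that $(x_n,t_n)\rightharpoonup(x,t)$ and
$(x_n,t_n)-T(x_n,t_n)\to0$. Then $t=\hat t$ and the corresponding numbers $s$
tend to $0$, so $t=7j$ with $j\in\{0,1\}$. It follows that
$x_n-U_jx_n\to0$. Hence $U_j$ is as in (b), and $x$ is its fixed point. Thus
$T$ is demiclosed and
\begin{equation}\label{e:fix}
\Fix T=(\Fix U_0\times\{0\})\cup(\Fix U_1\times\{7\}).
\end{equation}

Let $p\in\Fix U_0$. If $\hat t\geq3$, then $\|y'-p\|\leq3\leq\hat t$. If
$\hat t\leq3$, then $y=U_0x$. In that case either $y'=y$, so that
$\|y'-p\|\leq\|x-p\|$, or $\|x-U_0x\|\leq3s$, so that \eqref{e:reg} gives
\[
\|y'-p\|\leq\|x-p\|+s\leq(3\kappa+1)s\leq\hat t.
\]
Since $\hat t\leq|t|$, we obtain $\|T(x,t)-(p,0)\|\leq\|(x,t)-(p,0)\|$. The
argument for $\Fix U_1$ is symmetric. Hence $T$ is quasi nonexpansive.

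Now run two copies, numbered $0$ and $1$, of the rule of Lemma~\ref{l:reset}.
Answer each query by \eqref{e:glue}, with their answers in place of $U_0x$ and
$U_1x$. Let $t_n$ be the real coordinate of the $n$th iterate. Begin in mode
$0$. Pass from mode $0$ to mode $1$ when $t_n<3$, and from mode $1$ to mode
$0$ when $t_n>4$. After each answer given in mode $j$, reset copy $j$. At
least one copy is reset infinitely often, so the resulting $T$ has a fixed
point. If the mode changes infinitely often, then $(t_n)$ diverges. If the
mode is eventually $0$, then $t_n\geq3$ for large $n$, whereas by
\eqref{e:fix} the only fixed point has real coordinate $0$. The remaining
case is symmetric.
\end{proof}

\section{An application to characterizing the trichotomy}

We say that a method \emph{solves} $T$ if its iterates converge strongly to a
point of $\Fix T$ when $\Fix T\neq\varnothing$, and satisfy
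$\|x_n\|\to+\infty$ when $\Fix T=\varnothing$.

\begin{theorem}[continuous mappings]\label{t:AC}
For a separable Banach space $X\neq\{0\}$, the following are equivalent:
\begin{enumerate}
\item $X$ has property \textup{(AC)}.
\item Algorithm~\ref{a:1} solves every continuous quasi nonexpansive
$T\colon X\to X$.
\item There is a method whose iterates, for every continuous, demiclosed,
quasi nonexpansive $T\colon X\to X$, are bounded if and only if
$\Fix T\neq\varnothing$.
\item There is a method on $X\oplus_\infty\RR$ that converges weakly to a
fixed point for every continuous, demiclosed, quasi nonexpansive self-mapping
of that space which has one.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\tau$ be a type with $\tau(Ta_i)\leq\tau(a_i)$ for
all $i$. By continuity, $\tau\circ T\leq\tau$. So $T$ maps the nonempty
compact convex set of minimizers of $\tau$ into itself, and Schauder's theorem
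gives a fixed point there. Thus \eqref{e:E} holds and Theorem~\ref{t:tri}
applies.

(ii)$\Rightarrow$(iii) is clear.

(i)$\Rightarrow$(iv): Passing to a subsequence shows that every type on
$X\oplus_\infty\RR$ has the form $(x,t)\mapsto\max\{\tau(x),|t-t_*|\}$, where
$\tau$ is a type on $X$. If $\tau$ has minimum $r$ and set of minimizers $A$,
then this function has the set of minimizers $A\times[t_*-r,t_*+r]$. Hence
$X\oplus_\infty\RR$ has (AC), and we apply (i)$\Rightarrow$(ii) to it.

Finally, if (i) fails, then (iii) and (iv) fail by Lemma~\ref{l:decoy}(i) and
Lemma~\ref{l:defeat}.
\end{proof}

\begin{theorem}[fixed-point closed mappings]\label{t:WP}
For a separable Banach space $X\neq\{0\}$, the following are equivalent:
\begin{enumerate}
\item $X$ has property \textup{(WP)}.
\item Algorithm~\ref{a:1} solves every fixed-point closed quasi nonexpansive
$T\colon X\to X$.
\item There is a method whose iterates, for every demiclosed quasi
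nonexpansive $T\colon X\to X$, are bounded if and only if
$\Fix T\neq\varnothing$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\tau$ be a type with $\tau(Ta_i)\leq\tau(a_i)$ for
all $i$, let $p$ be its minimizer, and choose $a_{i_k}\to p$. Then
$(Ta_{i_k})$ is a minimizing sequence, so $Ta_{i_k}\to p$. Fixed-point
closedness gives $p\in\Fix T$. Thus \eqref{e:E} holds and
Theorem~\ref{t:tri} applies.

The implication (ii)$\Rightarrow$(iii) is clear, and (iii)$\Rightarrow$(i)
follows from Lemma~\ref{l:decoy}(ii) and Lemma~\ref{l:defeat}(i).
\end{proof}

The conditions are easy to test in concrete spaces.

\begin{example}\label{ex:yes}
Uniformly convex spaces have (WP); this is the argument of \cite{Edelstein}.
Indeed, let $r:=\inf\tau$. If $r=0$, use \eqref{e:tri}. If $r>0$,
$\|x-y\|\geq\varepsilon>0$ and $\max\{\tau(x),\tau(y)\}<M$, then
$r\leq\tau((x+y)/2)\leq M(1-\delta_X(\varepsilon/M))$, where $\delta_X$ is the
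modulus of convexity. This is impossible for $M$ close to $r$.

The nonreflexive space $\ell^1$ also has (WP); compare \cite{Lim}. We may
assume that $z_m\to z\in\ell^1$ coordinatewise, and then dominated convergence
gives $\tau(x)=\tau(z)+\|x-z\|$.

Reflexive spaces with Opial's property have (AC), because a weak cluster point
of $(z_m)$ is the unique minimizer of $\tau$.
\end{example}

\begin{example}
The space $X=\ell^2\oplus_\infty\RR$ has (AC), by the proof of
Theorem~\ref{t:AC}. So all continuous quasi nonexpansive mappings on $X$ can
be solved. Yet the demiclosedness principle fails in $X$: with $(e_m)$ the
unit vectors, the nonexpansive mapping $(x,t)\mapsto(x,\|x\|)$ fixes every
$(e_m,1)$ but not the weak limit $(0,1)$.

Property (WP) fails in $X$, since the sequence $(e_m,0)$ has asymptotic center
$\{0\}\times[-1,1]$. By Lemmas~\ref{l:decoy} and~\ref{l:defeat}, no method on
$X\oplus_\infty\RR$ converges weakly to a fixed point for all demiclosed quasi
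nonexpansive mappings that have one. Since $X\oplus_\infty\RR$ has (AC),
continuity suffices in that space while demiclosedness does not.
\end{example}

The next result applies in particular to $\ell^2$.

\begin{corollary}\label{c:renorm}
Every infinite-dimensional separable Banach space has an equivalent norm for
which no method converges weakly to a fixed point for all continuous quasi
nonexpansive self-mappings that have one.
\end{corollary}
\begin{proof}
The space is isomorphic to $X\oplus_\infty\RR$, where $X$ is a closed
hyperplane. By Theorem~\ref{t:AC}, it suffices to renorm $X$ so that (AC)
fails. We choose unit vectors $z_m$ and functionals $\phi_m$ inductively. Put
$E_m:=\spn\{a_j,z_j\mid j<m\}$. By Riesz's lemma, $\bigcap_{j<m}\ker\phi_j$
contains infinitely many unit vectors at mutual distance at least $3/4$. Since
$E_m$ is finite-dimensional, one of them, $z_m$, has $d(z_m,E_m)\geq1/3$. Take
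$\phi_m$ vanishing on $E_m$ with $\phi_m(z_m)=1$ and $\|\phi_m\|\leq3$. Then
$\phi_j(z_m)=0$ for $j\neq m$, and $\phi_m(x)\to0$ for every $x$.

For the equivalent norm $|x|:=\max\{\|x\|/2,\sup_m|\phi_m(x)|\}$, we have
$\liminf_m|x-z_m|\geq1$ for all $x$, and $|x-z_m|\to1$ when $\|x\|\leq1/3$.
So the asymptotic center of every subsequence of $(z_m)$ contains a ball.
\end{proof}

\section{Classical spaces}

In $L^1[0,1]$, the Rademacher functions define the type
$x\mapsto\int\max\{|x|,1\}$. Its minimizers form the order interval $[-1,1]$,
which is not compact. So (AC) fails, and no method has the trichotomy there.
A fixed point can nevertheless be found whenever there is one.

\begin{theorem}[convergence in $L^1$]\label{t:L1}
Let $X=L^1(\mu)$ be separable, and let $T\colon X\to X$ be quasi nonexpansive
and fixed-point closed, for instance nonexpansive. If $\Fix T\neq\varnothing$,
then Algorithm~\ref{a:1} converges strongly to a point of $\Fix T$.
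\end{theorem}
\begin{proof}
Let $\tau$ be a type, put $g:=\tau-\inf\tau$, and put $A:=\{g=0\}$. If
$x\wedge y\leq u\leq x\vee y$ and $u':=x+y-u$, then
$|u-z|+|u'-z|\leq|x-z|+|y-z|$ pointwise for every $z$. Hence
\begin{equation}\label{e:lattice}
x\wedge y\leq u\leq x\vee y\quad\Rightarrow\quad g(u)\leq g(x)+g(y).
\end{equation}

Suppose that $\sum_kg(y_k)<+\infty$. By \eqref{e:lattice},
$g(y_k\vee\cdots\vee y_l)\leq\sum_{j\geq k}g(y_j)$. Sublevel sets of $g$ are
bounded, so monotone convergence shows that $y_k^+:=\sup_{j\geq k}y_j$ lies in
$X$, that $g(y_k^+)\to0$, and that $(y_k^+)$ converges in norm to some
$y^+\in A$. Likewise $y_k^-:=\inf_{j\geq k}y_j$ converges to some $y^-\in A$.
Since $y_k^-\leq y_k\leq y_k^+$ and $[y^-,y^+]\subseteq A$ by
\eqref{e:lattice}, we get $d(y_k,A)\to0$. Passing to subsequences, we conclude
that $A\neq\varnothing$ and that $d(y_k,A)\to0$ for every minimizing sequence.

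By \eqref{e:lattice}, $A$ is closed under $\vee$ and $\wedge$. An increasing
sequence in $A$ whose integrals tend to $\sup_{y\in A}\int y\,d\mu$ converges
to the greatest element $b^+$ of $A$. Similarly, $A$ has a least element
$b^-$. Thus $A$ is the order interval $[b^-,b^+]$. Take $p\in\Fix T$ and put
$\bar p:=b^-\vee(p\wedge b^+)\in A$. Then
\begin{equation}\label{e:gate}
(\forall y\in A)\quad\|y-p\|=\|y-\bar p\|+\|\bar p-p\|.
\end{equation}

Now assume that $\tau(Ta_i)\leq\tau(a_i)$ for all $i$. Choose
$a_{i_k}\to\bar p$ and put $y_k:=Ta_{i_k}$. This is a minimizing sequence, so
$d(y_k,A)\to0$. Quasi nonexpansiveness gives
$\limsup_k\|y_k-p\|\leq\|\bar p-p\|$. By \eqref{e:gate}, $y_k\to\bar p$, and
hence $\bar p\in\Fix T$. So \eqref{e:E} holds, and Theorem~\ref{t:tri}
applies.
\end{proof}

With the supremum norm, even convergence is impossible, and this is so already
for nonexpansive mappings.

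\begin{theorem}[no convergence in $c_0$ and $C(K)$]\label{t:c0}
Let $X=c_0$, or let $X=C(K)$ with $K$ an infinite compact metric space. For
every method on $X$ there is a nonexpansive $T\colon X\to X$ such that
$\Fix T\neq\varnothing$ and the iterates do not converge weakly to a fixed
point.
\end{theorem}
\begin{proof}
First let $X$ be $c_0$ or the space $c$ of convergent sequences. Write its
elements as $x=(t,u_1,v_1,u_2,v_2,\ldots)$, and put $u_0:=\med(0,t,1)$ and
$v_0:=1-u_0$. Given positive nonincreasing sequences $\alpha$ and $\beta$,
define $Tx:=(u_0,u_1',v_1',u_2',v_2',\ldots)$ by
\begin{align*}
u_m'&:=-\med(u_m-2\alpha_m,\;u_{m-1},\;u_m+2\alpha_m),\\
v_m'&:=-\med(v_m-2\beta_m,\;v_{m-1},\;v_m+2\beta_m).
\end{align*}
The number $-u_m'$ lies between $u_{m-1}$ and $u_m$, and similarly for
$-v_m'$. So $T$ maps $X$ into $X$. Each coordinate is $1$-Lipschitz, so $T$ is
nonexpansive.

For given $u_{m-1}$, the difference $u_m-u_m'$ is strictly increasing in
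$u_m$, and it vanishes at $u_m=-\med(-\alpha_m,u_{m-1},\alpha_m)$. The fixed
point equations therefore read
\[
t\in[0,1],\qquad u_m=(-1)^m\min\{t,\alpha_m\},\qquad
v_m=(-1)^m\min\{1-t,\beta_m\}.
\]
Such a sequence belongs to $X$ exactly when it tends to $0$. Hence $T$ has a
fixed point if at least one of $\alpha,\beta$ tends to $0$. If only $\beta$
does, that point has $t=0$; if only $\alpha$ does, it has $t=1$.

Start with $\alpha=\beta=(1,1,\ldots)$, and answer each query with the current
mapping. Both sequences will be eventually constant at every stage. To
\emph{reset} $\alpha$, whose eventual value is $\bar\alpha$, choose an index
$M$ larger than those used before such that, for all $m\geq M$, we have
$\alpha_m=\bar\alpha$ and $|u_m-u_{m-1}|\leq\bar\alpha$ at every point queried
so far. Then halve $\alpha_m$ for all $m\geq M$. No earlier answer changes,
because the medians concerned remain equal to $u_{m-1}$. Resets of $\beta$ are
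defined in the same way. Each entry changes only finitely often, so the
limiting sequences define a mapping $T$ that gives all answers. Each of them
tends to $0$ exactly when it was reset infinitely often.

Let $t_n$ be the first coordinate of the $n$th iterate. Reset $\beta$ after
every answer until $t_n<1/3$, then reset $\alpha$ after every answer until
$t_n>2/3$, and so on. One sequence is reset infinitely often, so
$\Fix T\neq\varnothing$. If we switch infinitely often, then $(t_n)$ diverges.
Otherwise $t_n$ eventually stays at least $1/3$ away from the first coordinate
of the unique fixed point. This settles $c_0$ and $c$.

Finally, $K$ contains a convergent sequence of distinct points. Restriction to
it is a linear operator $Q\colon C(K)\to c$ of norm one. By the
Borsuk--Dugundji extension theorem \cite{Dugundji}, there is a linear operator
$E\colon c\to C(K)$ of norm one with $QE=\Id$. If $T$ is nonexpansive on $c$,
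then $ETQ$ is nonexpansive on $C(K)$, with fixed point set $E(\Fix T)$.
Running a method on $ETQ$ and applying $Q$ to its iterates gives a method on
$c$. So the result for $C(K)$ follows from the result for $c$.
\end{proof}

\begin{remark}
We close with three observations.
\begin{enumerate}
\item For fixed-point closed quasi nonexpansive self-mappings, the classical
spaces fall into three groups. In $\ell^1$, and in separable $L^p(\mu)$ with
$1<p<+\infty$, the full trichotomy holds. In $L^1[0,1]$, fixed points can be
approximated, but no method detects their existence by boundedness. In $c_0$
and $C[0,1]$, no method approximates them.
\item Hypothesis \eqref{e:E} also holds for every nonexpansive $T$ if $X$ has
the fixed point property for nonexpansive self-mappings of nonempty bounded
closed convex sets, since the sublevel sets in \eqref{e:E} are invariant. A
recent preprint \cite{OpenAI}, not used above, establishes that property for
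all reflexive spaces. Granting it, Algorithm~\ref{a:1} solves all nonexpansive
self-mappings of every separable reflexive space. By
Corollary~\ref{c:renorm}, this does not extend to continuous quasi
nonexpansive mappings.
\item Theorem~\ref{t:L1} shows that $X\oplus_\infty\RR$ cannot be replaced by
$X$ in Theorem~\ref{t:AC}(iv). We have not characterized the spaces $X$ that
themselves admit a convergent method when a fixed point is known to exist.
\end{enumerate}
\end{remark}

\end{document}
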